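# Entropy of Convex Sets and Combinatorial Dimensions: Additive Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K\subset[-1,1]^n$ be convex, and suppose that no coordinate projection of $K$ of rank larger than $v\ge1$ contains a coordinate cube of side $t$. We show that the $L_p$-entropy of $K$ at a scale $s\le1$ is at most $Cv(\log(2/s)+pt/s)$, provided that $s\ge Ct\log^2(ep)$. The same holds in the sup-norm with $\log(e+n/v)$ in place of $p$, and neither term can be improved in general. Under the condition $s\ge Ct/\varepsilon$, where $0<\varepsilon\le1$, we obtain $Cv(\log(2/s)+p^{1+\varepsilon})$. The main tool is a comparison of sup-norm entropies at two scales. It also yields the Sauer–Shelah type bound conjectured by Rudelson and Vershynin for all bounded sets whose combinatorial dimension obeys a stretched-exponential growth condition.

## 1 Introduction

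Covering numbers are a basic measure of the size of a function class, and combinatorial dimensions are one of the main ways of estimating them. Restricting a class bounded by 1 to a sample of $n$ points produces a subset $A$ of the cube $B_\infty^n=[-1,1]^n$. Write $N(A,B,s)$ for the least number of translates of $sB$ that cover $A$. The empirical $L_p$ covering numbers of the class are then $N(A,n^{1/p}B_p^n,s)$.

For a convex set $K$, let $\mathrm{VC}(K,t)$ be the largest $|\sigma|$ such that the coordinate projection $P_\sigma K$ contains a translate of $[0,t]^\sigma$. Mendelson and Vershynin [6] proved that every convex body $K\subset B_\infty^n$ satisfies
$$\log N(K,n^{1/p}B_p^n,s)\le Cp^2v\log^2(2/s),\qquad \log N(K,B_\infty^n,s)\le Cv\log^2\frac{n}{sv},\tag{1}$$
where $v=\mathrm{VC}(K,cs)$.

Both estimates have since been improved, without using convexity. In [7], $\log^2(2/s)$ was reduced to $\log(2/s)$ for fixed $p$. When $p$ grows, this logarithm is multiplied by a power of $p$ (see [10] and [5, Lemma 18]). For the sup-norm, Rudelson and Vershynin [10] obtained
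$$\log N(K,B_\infty^n,s)\le Cv\log\frac{2n}{sv}\,\log^\varepsilon\frac{2n}{v},\qquad v=\mathrm{VC}(K,c\varepsilon s),\tag{2}$$
and conjectured that the last factor is unnecessary. Aiyer et al. [1] recently proved a bound $O(\log n)$ whose implicit constant depends on the scale and on the dimension. Dimension-free $L_2$ bounds at the optimal radius appear in [4].

Our main result shows that for convex sets the contributions of the scale and of $p$ (or $n$) add rather than multiply. Moreover, the second contribution decreases linearly as the covering radius moves away from the scale at which the dimension is measured.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $K\subset B_\infty^n$ be convex, let $0<t<s\le1$ and $0<\varepsilon\le1$, and let $v\ge\max\{1,\mathrm{VC}(K,t)\}$. If $s\ge Ct\,\varepsilon^{-1}\log^{13}(e/\varepsilon)$, then for every $1\le p<\infty$,*
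$$\log N(K,n^{1/p}B_p^n,s)\le Cv\Big(\log\frac2s+\frac ts\,p^{1+\varepsilon}\Big),\tag{3}$$
*and, with $w=\log(e+n/v)$,*
$$\log N(K,B_\infty^n,s)\le Cv\Big(\log\frac2s+\frac ts\,w^{1+\varepsilon}\Big).\tag{4}$$
*If only $s\ge Ct/\varepsilon$ is assumed, both estimates hold with $t/(\varepsilon s)$ in place of $t/s$.*

At the scale $t=c\varepsilon s$ used in (2), the bounds are $Cv(\log(2/s)+p^{1+\varepsilon})$ and $Cv(\log(2/s)+w^{1+\varepsilon})$. Taking instead $\varepsilon=1/\log(ep)$ or $\varepsilon=1/\log(ew)$ gives
$$\begin{aligned}\log N(K,n^{1/p}B_p^n,s)&\le Cv\big(\log(2/s)+pt/s\big)&&\text{if }s\ge Ct\log^2(ep),\\ \log N(K,B_\infty^n,s)&\le Cv\big(\log(2/s)+wt/s\big)&&\text{if }s\ge Ct\log^2(ew).\end{aligned}\tag{5}$$
We prove matching lower bounds when $s\le c\min\{1,vt\}$. We also show that, for convex sets, the dimension-free bound of [7] holds in the exponential Orlicz norm $\psi_1$.

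The second result concerns arbitrary sets. A set $\sigma$ is *$r$-shattered* by $A\subset\mathbb R^n$, with witness $h\in\mathbb R^\sigma$, if for every $\tau\subset\sigma$ some $x\in A$ satisfies $x_i\ge h_i+r$ on $\tau$ and $x_i\le h_i$ on $\sigma\setminus\tau$. Let $\mathrm{vc}(A,r)$ be the largest size of such a $\sigma$. In the terminology of learning theory, this is the fat-shattering dimension $\mathrm{fat}_{r/2}(A)$.

**Theorem 2.** *Let $A\subset B_\infty^n$, $0<t<1$ and $v\ge1$. Assume that*
$$\mathrm{vc}(A,t/a)\le v\exp(a^{1/13})\quad\text{for all }a\ge1.\tag{6}$$
*Then, with an absolute constant $C$ and for all $1\le p<\infty$,*
$$\log N(A,B_\infty^n,t)\le Cv\big(\log(2/t)+\log(e+n/v)\big),\qquad \log N(A,n^{1/p}B_p^n,t)\le Cpv\log(2/t).$$

Thus the last factor in (2) can be dropped even if the dimension grows much faster than any power of the inverse scale. We do not prove the conjecture of [10] itself, which involves the dimension at a single scale. Likewise, the exponent $\varepsilon$ remains in Theorem 1 when $s/t$ is bounded. The number 13 has not been optimized.

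Section 2 contains the two-scale comparison. We iterate it in Section 3 to obtain Theorem 2. In Section 4 we reduce a convex set to a section whose dimension decays like $1/s$, and prove Theorem 1. Section 5 treats the $\psi_1$ norm and the lower bounds.

The letters $C,c$ stand for positive absolute constants that may vary between occurrences. Numbered constants are fixed. The sets whose entropy we estimate are nonempty.

## 2 $B_\infty^n$-entropy at two scales

For $P\subset[n]=\{1,\dots,n\}$ put $\|x\|_P=\max_{i\in P}|x_i|$, with $\|x\|_\emptyset=0$, and let $\operatorname{diam}_P$ be the corresponding diameter. A set is *$r$-separated on $P$* if its distinct points satisfy $\|x-y\|_P>r$. Let $M(X,P,r)$ be the largest size of such a subset of $X$. By maximality, $X$ is covered by $M(X,P,r)$ balls of radius $r$ in $\|\cdot\|_P$, centered in $X$.

For $u\ge1$ set
$$w_u(P)=\log(e+|P|/u),\qquad \ell_u(X,P,r)=w_u(P)+\log\big(1+r^{-1}\operatorname{diam}_PX\big).$$

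**Definition 1.** A bounded set $A\subset\mathbb R^n$ has property $\mathcal B(r,u,U)$ if
$$\log M(X,P,r)\le U\,\ell_u(X,P,r)$$
for every nonempty $X\subset A$ and every $P\subset[n]$.

This property persists when $u$ is decreased. The ratio $U/u$ measures the loss relative to a Sauer–Shelah type estimate. The next theorem reduces this loss by a fixed power, with no dependence on $n$.

**Theorem 3.** *Let $1\le u\le U$. If $A$ has property $\mathcal B(r,u,U)$ and $\mathrm{vc}(A,r)\le u$, then $A$ has property $\mathcal B(10r,u,CU^{5/6}u^{1/6})$.*

We need three lemmas. The first two recast the separation and counting arguments of [7, 10], which in turn develop those of [2].

**Lemma 1.** *Let $\Phi$ be a function on the subsets of a finite nonempty set $X$, with $\Phi(\emptyset)=0$ and $\Phi\ge1$ otherwise. Let $\alpha\ge1$, let $Y$ maximize $|Y|/\Phi(Y)^\alpha$ among nonempty subsets, and let $\mu$ be the uniform probability on $Y$. Then $|Y|\ge|X|/\Phi(X)^\alpha$. Moreover, if $Y_1\subset Y_2\subset Y$ and $\Phi(Y_1)+\Phi(Y\setminus Y_2)\le\Phi(Y)$, then*
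$$\mu(Y_2)\ge\mu(Y_1)^{1/\alpha}.$$

**Proof.** The first assertion follows by comparing $Y$ with $X$. Maximality also gives $\Phi(Y')\ge\mu(Y')^{1/\alpha}\Phi(Y)$ for all $Y'\subset Y$. Hence
$$1\ge\mu(Y_1)^{1/\alpha}+(1-\mu(Y_2))^{1/\alpha}\ge\mu(Y_1)^{1/\alpha}+1-\mu(Y_2).\qquad\square$$

For fixed $P$, let $\Sigma_r(X)$ count the pairs $(\sigma,h)$ such that $\sigma\subset P$ is $r$-shattered by $X$ with witness $h\in(r\mathbb Z)^\sigma$. The empty pair is counted exactly when $X\ne\emptyset$. For $i\in P$ and $b\in r\mathbb Z$,
$$\Sigma_r(X\cap\{x_i\le b\})+\Sigma_r(X\cap\{x_i\ge b+r\})\le\Sigma_r(X).\tag{7}$$
Indeed, a pair counted by both terms on the left does not involve $i$. Adjoining $i$ with witness $b$ produces, injectively, a pair counted for $X$ and for neither part.

We use the standard estimate
$$\sum_{j\le u}\binom Nj k^j\le\big(ek(1+N/u)\big)^u\qquad(k,u\ge1).\tag{8}$$
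In particular, $\mathrm{vc}(X,r)\le u$ implies $\log\Sigma_r(X)\le2u\,\ell_u(X,P,r)$.

**Lemma 2.** *Let $X$ be finite and nonempty, with $\mathrm{vc}(X,r)\le u$ and $u\ge1$. Suppose that $\alpha\ge1$ and an integer $L\ge1$ satisfy $\alpha^L\ge2w_u(P)$. Then there is $X'\subset X$ such that*
$$\operatorname{diam}_PX'\le(2L+2)r,\qquad \log(|X|/|X'|)\le C\alpha u\,\ell_u(X,P,r).$$

**Proof.** Choose $Y$ and $\mu$ by Lemma 1 with $\Phi=\Sigma_r$. By (7), for $i\in P$ and $b\in r\mathbb Z$,
$$\mu\{x_i\ge b+r\}\le\mu\{x_i\ge b\}^\alpha,\qquad \mu\{x_i\le b-r\}\le\mu\{x_i\le b\}^\alpha.$$
Let $h_i$ be the least multiple of $r$ with $\mu\{x_i\ge h_i\}\le1/2$. Then $\mu\{x_i\le h_i-2r\}\le1/2$ as well.

Call $i$ exceptional for $x$ if $x_i\notin[h_i-(L+2)r,\,h_i+Lr]$. This has probability at most $2\cdot2^{-\alpha^L}\le2e^{-w_u(P)}$. The expected number of exceptional coordinates is therefore at most $2u$, so at least half of the points of $Y$ have at most $4u$ of them.

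For each of these points, record its exceptional coordinates and their values to accuracy $r$. By (8), there are at most $\exp(Cu\,\ell_u(X,P,r))$ records. Let $X'$ be the set of points with the most common record. $\square$

A consequence is the following form of (2). If $X$ is bounded and $\mathrm{vc}(X,\rho/(4L))\le u$, then
$$\log M(X,P,\rho)\le Cu\,w_u(P)^{1/L}\,\ell_u(X,P,\rho).\tag{9}$$
To see this, write $w=w_u(P)$. We may assume $L\le\lceil\log_2 2w\rceil$, since lowering $L$ to this value preserves the hypothesis and changes $w^{1/L}$ by a factor of at most 2. Apply Lemma 2 to a $\rho$-separated subset, with $r=\rho/(4L)$ and $\alpha=(2w)^{1/L}$. The resulting $X'$ is a single point, and $\log(4L)\le Cw$.

The third lemma concerns pairs of points that are close on most coordinates. The coordinates on which such a pair is far apart lie in a small set taken from a short list.

**Lemma 3.** *Let $X$ be finite and nonempty, with $\mathrm{vc}(X,r)\le u$ and $\operatorname{diam}_PX\le(k-1)r$, where $u,k\ge1$. Let $\alpha\ge1$, $\delta>0$ and $\omega\ge\log(e+k|P|/u)$. There is a family $\mathcal C$ of at most $e^{C\alpha u\omega}$ subsets of $P$, each of size at most*
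$$2k\delta e^{\omega/\alpha}|P|+4u,$$
*with the following property. If $x,y\in X$ satisfy $|x_i-y_i|>2r$ for at most $\delta|P|$ indices $i\in P$, then $\|x-y\|_{P\setminus Q}\le5r$ for some $Q\in\mathcal C$.*

**Proof.** Let $\Omega$ be the set of pairs $(i,h)$ with $i\in P$, $h\in r\mathbb Z$ and $\min_Xx_i\le h\le\max_Xx_i$. Each $i$ occurs at most $k$ times. To every ordered pair $x,y$ as in the statement, associate the vector $z\in\mathbb R^\Omega$ given by
$$z_{(i,h)}=\begin{cases}1&\text{if }x_i\ge h+4r\text{ and }y_i\le h,\\ 0&\text{if }x_i\le h+3r\text{ or }y_i\ge h+r,\\ 1/2&\text{otherwise.}\end{cases}$$
Let $Z$ be the set of these vectors. It is a partial concept class in the sense of [3].

A nonzero entry at $(i,h)$ forces $x_i-y_i>2r$, so each $z\in Z$ has at most $k\delta|P|$ nonzero entries. In the other direction, if $x_i-y_i>5r$, then $z_{(i,h)}=1$ for $h=r\lceil y_i/r\rceil$.

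We first show that $\mathrm{vc}(Z,1)<100u$. Suppose that $Z$ realizes all $0$–$1$ patterns on a set $\sigma$ of size $m\ge100u$. Consider a pattern with at most $m/2$ zeros, realized by $x,y$. Each zero satisfies the condition on $x$ or the condition on $y$. Thus, after deleting a set $T$ of at most $m/4$ zeros, one of the following holds on $\sigma\setminus T$:

- $x_i\ge h+4r$ at the ones and $x_i\le h+3r$ at the zeros;
- $y_i\le h$ at the ones and $y_i\ge h+r$ at the zeros.

Fix $T$ and one of the two alternatives. The patterns on $\sigma\setminus T$ obtained in this way have classical VC dimension at most $u$. Indeed, by monotonicity they cannot shatter two pairs with the same $i$, so a set that they shatter gives a set of coordinates $r$-shattered by $X$. The Sauer–Shelah lemma now yields
$$2^{m-1}\le2\sum_{j\le m/4}\binom mj\sum_{j\le m/100}\binom mj\le2\cdot2^{0.82m}\cdot2^{0.09m},$$
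which is false for $m\ge100$.

Now take any nonempty $Z'\subset Z$ and apply Lemma 1 to it with $\Phi=\Sigma_1$. We get $Y\subset Z'$ with $|Y|\ge e^{-C\alpha u\omega}|Z'|$ and
$$\mu\{z_a\ne0\}\ge\mu\{z_a=1\}^{1/\alpha}\qquad(a\in\Omega).$$
Hence at most $k\delta e^{\omega/\alpha}|P|$ elements $a$ satisfy $\mu\{z_a=1\}>e^{-\omega}$. On the remaining elements the expected number of ones is at most $|\Omega|e^{-\omega}\le u$, so at least half of $Y$ has at most $2u$ ones there.

By (8) and the pigeonhole principle, some subset of $\Omega$ of size at most $k\delta e^{\omega/\alpha}|P|+2u$ contains all the ones of at least $\beta|Z'|$ vectors of $Z'$, where $\beta=e^{-C\alpha u\omega}$.

Start with $Z'=Z$, remove these vectors, and repeat. Since $\log|Z|\le|\Omega|\log3\le2ue^\omega$, the process ends after at most $1+\beta^{-1}\log|Z|\le e^{C\alpha u\omega}$ steps. Project the selected subsets of $\Omega$ onto $P$, and let $\mathcal C$ consist of all unions of two such projections. One projection serves the pair $(x,y)$ and the other serves $(y,x)$. $\square$

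To prove Theorem 3, we alternate between covering on a small sample of coordinates and passing to the set, supplied by Lemma 3, where that cover may fail. Paying for each sample separately would gain nothing. Instead, we charge the covers to a single packing number, computed on the union of the samples.

**Proof of Theorem 3.** Put $R=\lceil(U/u)^{1/3}\rceil$. Let $X\subset A$ be nonempty and $10r$-separated on a set $P_0$, and write $w=w_u(P_0)$ and $\ell=\ell_u(X,P_0,r)$. Since $\ell\le C\ell_u(X,P_0,10r)$, it suffices to prove
$$\log|X|\le CR^{5/2}u\ell.\tag{10}$$

If $w\le C_0R^2$, this follows from (9) with $L=1$ and $\rho=4r$. Assume therefore that $w>C_0R^2$, and set $\lambda=w/R$. Then $\lambda\ge\sqrt w$. We take $C_0$ large enough that $w$ and $e^\lambda/w^2$ exceed all the absolute constants that arise below.

Lemma 2, with $\alpha=2$ and $L=\lceil\log_22w\rceil$, provides $X_0\subset X$ such that
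$$\log|X|\le\log|X_0|+Cu\ell,\qquad\operatorname{diam}_{P_0}X_0\le(w-1)r.$$
Another application of (9) gives the preliminary bound $\log|X_0|\le Cuw^2$.

*Step 1: samples and successors.* Put $m=ue^{5\lambda}$ and $\eta=CRuw$. To each nonempty $P\subset P_0$ we attach a set $S(P)\subset P$ of size at most $m$, and a nonempty family $\mathcal C(P)$ of at most $e^\eta$ proper subsets of $P$. They will satisfy, for all $x,y\in X_0$,
$$\|x-y\|_{S(P)}\le2r\quad\Longrightarrow\quad\|x-y\|_{P\setminus Q}\le5r\ \text{ for some }Q\in\mathcal C(P).\tag{11}$$

If $|P|\le m$, take $S(P)=P$ and $\mathcal C(P)=\{\emptyset\}$.

Otherwise put $\delta=e^{-4\lambda}$ and sample $\lfloor m\rfloor$ independent uniform elements of $P$. Consider the sets $\{i\in P:|x_i-y_i|>2r\}$, for $x,y\in X_0$, that have more than $\delta|P|$ elements. The probability that the sample misses one of them is at most
$$|X_0|^2e^{-\delta m/2}\le\exp(Cuw^2-ue^\lambda/2)<1.$$
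Let $S(P)$ be a sample that meets them all. Take $\mathcal C(P)$ from Lemma 3, applied to $X_0$ with $k=w$, $\omega=2w$ and $\alpha=2R$. Then (11) holds, and every $Q\in\mathcal C(P)$ satisfies
$$|Q|\le(2we^{-3\lambda}+4e^{-5\lambda})|P|\le e^{-\lambda}|P|.$$

*Step 2: an averaged packing number.* Starting at $P$, move to a uniformly chosen member of $\mathcal C(P)$, and continue in this way until reaching $\emptyset$. Let $W_P$ be the union of the samples of the nonempty sets visited, including $S(P)$. Put $W_\emptyset=\emptyset$. Let $q(P)$ be the largest possible number of moves. Since $e^{-R\lambda}|P_0|\le u\le m$, we have $q(P_0)\le R+1$.

For $G\subset X_0$ define
$$\Phi(G,P)=\mathbb E\,M(G,W_P,r).$$
Every $W\subset P_0$ with $|W|\le(R+1)m$ satisfies
$$\ell_u(X_0,W,r)\le\log(e+e^{6\lambda})+\log w\le8\lambda.$$
Put $\xi=8R^2uw$, so that $\xi\ge8U\lambda$. Property $\mathcal B(r,u,U)$ gives
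$$M(X_0,S(P),r)\le e^\xi,\qquad\Phi(X_0,P_0)\le e^\xi.\tag{12}$$

*Step 3: induction.* Now set $\alpha=\sqrt R$ and $\tau=\xi/\alpha+(\alpha+1)\eta$. We claim that for every $P\subset P_0$ and every nonempty $G\subset X_0$,
$$\operatorname{diam}_{P_0\setminus P}G\le10r\quad\Longrightarrow\quad|G|\le e^{\tau q(P)}\Phi(G,P)^\alpha.\tag{13}$$
We use induction on $|P|$. If $P=\emptyset$, separation forces $|G|=1$, and the claim holds.

Let $P\ne\emptyset$, and choose $Y\subset G$ and $\mu$ by Lemma 1 for the function $\Phi(\cdot,P)$. By (12), there is $g\in Y$ such that $\mu(Y_1)\ge e^{-\xi}$, where
$$Y_j=\{x\in Y:\|x-g\|_{S(P)}\le jr\},\qquad j=1,2.$$
Points of $Y_1$ and points of $Y\setminus Y_2$ are more than $r$ apart on $S(P)$, and hence on every realization of $W_P$. Therefore
$$\Phi(Y_1,P)+\Phi(Y\setminus Y_2,P)\le\Phi(Y,P),$$
and Lemma 1 gives $\mu(Y_2)\ge e^{-\xi/\alpha}$.

By (11), there is $Q\in\mathcal C(P)$ for which
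$$G'=\{x\in Y_2:\|x-g\|_{P\setminus Q}\le5r\}$$
has at least $e^{-\eta}|Y_2|$ elements. We have $\operatorname{diam}_{P_0\setminus Q}G'\le10r$, so the induction hypothesis applies to $(G',Q)$. The first move from $P$ is to $Q$ with probability at least $e^{-\eta}$, whence $\Phi(Y,P)\ge e^{-\eta}\Phi(G',Q)$. It follows that
$$\frac{|G|}{\Phi(G,P)^\alpha}\le\frac{|Y|}{\Phi(Y,P)^\alpha}\le e^\tau\frac{|G'|}{\Phi(G',Q)^\alpha}\le e^{\tau(1+q(Q))}\le e^{\tau q(P)}.$$
This proves (13).

Finally, (13) for $(X_0,P_0)$ and (12) give
$$\log|X_0|\le(R+1)\tau+\alpha\xi\le CR^{5/2}uw,$$
and (10) follows. $\square$

## 3 Fat-shattering dimension and entropy

Iterating Theorem 3 bounds the entropy by a weighted geometric mean of the dimensions at finer scales. From now on $\theta=5/6$.

**Corollary 1.** *Let $A\subset B_\infty^n$ and $0<s\le1$, and let $J\ge0$ and $L\ge1$ be integers. Suppose that $1\le u_0\le\dots\le u_J$ satisfy*
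$$\mathrm{vc}(A,10^{-j-1}s)\le u_j\quad(j<J),\qquad\mathrm{vc}\big(A,10^{-J}s/(4L)\big)\le u_J.$$
*Put $\bar u=u_J^{\theta^J}\prod_{j<J}u_j^{\theta^j/6}$. Then for every $P\subset[n]$,*
$$\log M(A,P,s)\le Cu_0\log(2/s)+C\bar u\,w_{u_0}(P)^{1+\theta^J/L}.$$

**Proof.** By projecting, we may assume $P=[n]$. Write $w=w_{u_0}(P)$. By (9), $A$ has property $\mathcal B(10^{-J}s,u_J,U_J)$ with $U_J=Cu_Jw^{1/L}$. For $j=J-1,\dots,0$, Theorem 3 gives property $\mathcal B(10^{-j}s,u_j,U_j)$ with
$$U_j=CU_{j+1}^{\theta}u_j^{1/6}\ge u_j.$$
Since $\sum_j\theta^j<\infty$, we obtain $U_0\le C\bar u\,w^{\theta^J/L}$.

Let $X\subset A$ be $s$-separated on $P$. Apply Lemma 2 with $r=s$, $u=u_0$, $\alpha=2$ and the integer $\lceil\log_22w\rceil$. This gives $X'\subset X$ of diameter at most $Cws$ with
$$\log(|X|/|X'|)\le Cu_0\big(w+\log(2/s)\big).$$
Property $\mathcal B(s,u_0,U_0)$ gives $\log|X'|\le CU_0w$. Since $u_0\le\bar u$, the result follows. $\square$

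**Proof of Theorem 2.** Apply Corollary 1 with $s=t/2$, $L=1$ and
$$u_j=v\exp\big((2\cdot10^{j+1})^{1/13}\big).$$
Because $\theta\cdot10^{1/13}<1$, we have $\bar u\le Cv$ uniformly in $J$. Letting $J\to\infty$ gives, for every $P$,
$$\log M(A,P,t/2)\le Cv\big(\log(2/t)+w_v(P)\big).\tag{14}$$
The case $P=[n]$ is the first assertion.

For the second, let $X\subset A$ be a maximal set with mutual distances larger than $t$ in the normalized $L_p$ norm, and put $H=\log|X|$. Any two points of $X$ differ by more than $t/2$ on at least $(t/4)^pn$ coordinates. By the union bound, $X$ is $(t/2)$-separated on some sample $P$ of size at most $2H(4/t)^p+1$. Then (14) yields
$$H/v\le Cp\log(2/t)+C\log(e+H/v),$$
so $H\le Cpv\log(2/t)$. $\square$

For example, suppose that a class $F$ bounded by 1 satisfies $\mathrm{fat}_\gamma(F)\le B\gamma^{-q}$ for $0<\gamma<1$, where $B\ge1$ and $q\ge0$. Then (6) holds on every sample with $v=C_qBt^{-q}$, where $C_q$ depends only on $q$.

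## 4 Entropy of convex sets

For convex sets, the regularity needed in Corollary 1 can be created by passing to a coordinate section. We use three published results.

**(V)** [11, Theorem 1.1] If $T\subset\mathbb R^d$ is convex and $\operatorname{vol}(T/6)\ge1$, then some coordinate projection of $T$ contains at least $\operatorname{vol}(T/6)$ unit cells of the integer lattice.

**(RS1)** [8] A convex body $T\subset\mathbb R^d$ satisfies $\operatorname{vol}(T-T)\le4^d\operatorname{vol}(T)$.

**(RS2)** [9] For a convex body $T\subset\mathbb R^d$ and a $k$-dimensional subspace $E$,
$$\operatorname{vol}(P_ET)\operatorname{vol}(T\cap E^\perp)\le\binom dk\operatorname{vol}(T).$$

Taking closures does not change the volume of a convex set, so closedness plays no role below. Our use of (V) to bound the rank of a projection follows [11, Theorem 3.4].

**Lemma 4.** *Let $K\subset B_\infty^n$ be convex, $t>0$ and $v\ge\max\{1,\mathrm{VC}(K,t)\}$. There is a set $A\subset B_\infty^n$ such that*
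$$\mathrm{vc}(A,\rho)\le C_1vt/\rho\qquad\text{for all }\rho\ge C_1t.\tag{15}$$
*Moreover, for every symmetric convex body $B\supset B_\infty^n$ and every $0<s\le1$,*
$$\log N(K,B,s)\le2v\log(1+8/s)+\log N(A,B,s/12).\tag{16}$$

**Proof.** Let $D=K-K$. Choose $I\subset[n]$ maximizing
$$V(I)=\frac{\operatorname{vol}(P_ID)}{(576t)^{|I|}},\qquad\text{where }V(\emptyset)=1.$$

We claim that $|I|\le2v$. Suppose $I\ne\emptyset$. By (RS1),
$$\operatorname{vol}\big(P_IK/(6t)\big)\ge24^{|I|}V(I)\ge1.$$
By (V), there is $\sigma\subset I$ such that $t^{-1}P_\sigma K$ contains at least $24^{|I|}V(I)$ cells. In particular $|\sigma|\le v$. Comparing volumes,
$$24^{|I|}V(I)\le t^{-|\sigma|}\operatorname{vol}(P_\sigma K)\le24^{2|\sigma|}V(\sigma)\le24^{2v}V(I),$$
which proves the claim.

Define
$$A=\{x\in\tfrac12D:\ x_i=0\text{ for all }i\in I\}.$$
Suppose that $A$ $\rho$-shatters a set $\tau$ of size $k\ge1$. Then $\tau\cap I=\emptyset$. The closure of $P_\tau A$ contains the cube of side $\rho$ determined by the witness. Indeed, $P_\tau A$ meets every closed orthant with vertex in that cube, so no point of the cube can be strictly separated from it.

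Since $2P_\tau A$ is the section of $P_{I\cup\tau}D$ by $\mathbb R^\tau$, (RS2) and the maximality of $I$ give
$$(2\rho)^k\le\binom{|I|+k}{k}\frac{\operatorname{vol}(P_{I\cup\tau}D)}{\operatorname{vol}(P_ID)}\le\big(576\,e\,t\,(1+2v/k)\big)^k.$$
This implies (15) with $C_1=1152e$.

To prove (16), put $\delta=s/4$. By the usual volume comparison, there is $\mathcal N\subset D$ with $|\mathcal N|\le(1+2/\delta)^{|I|}$ and $P_ID\subset P_I\mathcal N+\delta P_ID$. Given $x\in D$, choose $y\in\mathcal N$ and $z\in D$ with $P_I(x-y-\delta z)=0$. Then $x-y-\delta z\in6A$ and $\|\delta z\|_\infty\le s/2$. Thus
$$D\subset\mathcal N+6A+(s/2)B.$$
As $K$ lies in a translate of $D$, (16) follows. $\square$

In the rest of this section, $A$ denotes the set from Lemma 4.

**Lemma 5.** *Let $0<\varepsilon\le1$ and $0<\rho\le1$. Assume one of the following:*

*(a) $\rho\ge C_2t\,\varepsilon^{-1}\log^{13}(e/\varepsilon)$ and $b=\rho/t$;*

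*(b) $\rho\ge C_2t/\varepsilon$ and $b=\varepsilon\rho/t$.*

*Then for every $P\subset[n]$,*
$$\log M(A,P,\rho)\le Cv\big(b^{-1/2}\log(2/\rho)+b^{-1}w_v(P)^{1+\varepsilon}\big).$$

**Proof.** Put $u=C_1vt/\rho$. If $u<1$, then $\mathrm{vc}(A,\rho)=0$ by (15), and $M(A,P,\rho)=1$. Assume $u\ge1$ and set $L=\lceil1/\varepsilon\rceil$.

In case (a), let $J\ge0$ be the least integer with $\theta^J\log(eL)\le1$. Since $\theta^{-13}>10$, we have $10^J\le10\log^{13}(eL)$. In case (b), let $J=0$. In both cases $\rho/(10^{J+1}L)\ge C_1t$ and $b\ge e$, provided $C_2$ is large enough.

By (15), Corollary 1 applies at scale $\rho$ with
$$u_j=10^{j+1}u\quad(j<J),\qquad u_J=10^{J+1}Lu.$$
These numbers satisfy
$$v/b\le u_0\le\bar u\le CL^{\theta^J}u\le Cv/b.$$
In particular $w_{u_0}(P)\le w_v(P)+\log b$. Consequently,
$$\log M(A,P,\rho)\le\frac{Cv}{b}\big(\log(2/\rho)+\log^2b+w_v(P)^{1+\varepsilon}\big).$$
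It remains to use $\log^2b\le C\sqrt b$. $\square$

To pass to integral norms, we use a random extraction of coordinates as in [6], with one sample for each dyadic size of the difference.

**Lemma 6.** *Let $0<\rho\le1$, $b\ge1$, $\rho_j=2^j\rho$ and $p_j\ge1$ for $j\ge0$. Suppose that $(\rho_j,\varepsilon_j,2^jb)$ satisfies the hypotheses of Lemma 5 whenever $\rho_j<1$. Let $X\subset A$ be finite and nonempty. Assume that for any two distinct $x,y\in X$ there is $j\ge0$ with*
$$|\{i:|x_i-y_i|>2\rho_j\}|\ge e^{-p_j}n.\tag{17}$$
*Then*
$$\log|X|\le Cv\Big(\log\frac2\rho+\sum_{j:\,\rho_j<1}\frac{p_j^{1+\varepsilon_j}}{2^jb}\Big).$$

**Proof.** Put $H=\log|X|$. Only indices with $\rho_j<1$ can occur in (17). For each such $j$, the union bound gives a sample $S_j$ of size at most $2He^{p_j}+1$ on which every pair satisfying (17) for that $j$ is more than $2\rho_j$ apart.

For each $j$, cover $X$ by at most $M(A,S_j,\rho_j)$ balls of radius $\rho_j$ in $\|\cdot\|_{S_j}$, and assign each point to a ball containing it. Distinct points are assigned different balls for some $j$. Hence
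$$H\le\sum_{j:\,\rho_j<1}\log M(A,S_j,\rho_j).$$
Since $w_v(S_j)\le p_j+\log(e+2H/v)$, Lemma 5 gives
$$\frac Hv\le C\Big(\log\frac2\rho+\sum_{j:\,\rho_j<1}\frac{p_j^{1+\varepsilon_j}}{2^jb}+\log^2(e+2H/v)\Big).$$
The last term can be absorbed into the left side. $\square$

**Proof of Theorem 1.** We use case (a) of Lemma 5 for the main assertion and case (b) for the last one. Estimate (4) follows from (16) and Lemma 5 with $\rho=s/12$ and $P=[n]$.

For (3), put $\rho=s/48$, $p_j=2(j+1)p$ and $\varepsilon_j=\varepsilon$. If a pair $x,y$ fails (17) for every $j$, then
$$\frac1n\sum_i|x_i-y_i|^p\le(2\rho)^p\Big(1+\sum_{j\ge0}2^{(j+1)p}e^{-p_j}\Big)\le(4\rho)^p.$$
Thus Lemma 6 applies to a maximal subset of $A$ with mutual $L_p$ distances larger than $4\rho=s/12$. Since $\sum_j2^{-j}p_j^{1+\varepsilon}\le Cp^{1+\varepsilon}$, it gives
$$\log N(A,n^{1/p}B_p^n,s/12)\le Cv\big(\log(2/s)+p^{1+\varepsilon}/b\big).$$
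Here $b=s/(48t)$ in case (a), and $b=\varepsilon s/(48t)$ in case (b). Now apply (16). $\square$

If $F$ is a convex class of functions bounded by 1, Theorem 1 applies to its restriction to any sample, with $v=\max\{1,\mathrm{fat}_{t/2}(F)\}$.

## 5 Application: $\psi_1$-entropy, and optimality

For $\beta\ge1$ let
$$B_{\psi_\beta}^n=\Big\{x\in\mathbb R^n:\ \frac1n\sum_i\exp(|x_i|^\beta)\le e\Big\}.$$

**Corollary 2.** *Let $K\subset B_\infty^n$ be convex, $0<t<1$ and $v\ge\max\{1,\mathrm{VC}(K,t)\}$. Then*
$$\log N(K,B_{\psi_1}^n,Ct)\le Cv\log(2/t).$$

**Proof.** Take $p_j=2^{j+1}$, $\varepsilon_j=1/(j+1)$ and $\rho=bt$. Here $b\ge1$ is an absolute constant chosen so that $2^jb\ge C_2(j+1)\log^{13}(e(j+1))$ for all $j$. We may assume $48\rho\le1$, since otherwise a single ball of radius $48\rho$ covers $K$.

If a pair $x,y$ fails (17) for every $j$, then
$$\frac1n\sum_i\exp\frac{|x_i-y_i|}{4\rho}\le e^{1/2}+\sum_{j\ge0}e^{2^j-2^{j+1}}<e.$$
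So Lemma 6 applies to a maximal subset of $A$ with mutual $\psi_1$ distances larger than $4\rho$. Each term of the sum in that lemma is at most 4, and there are at most $C\log(2/t)$ terms. Apply (16) with $s=48\rho$. $\square$

The corollary fails for $\psi_\beta$ with any $\beta>1$. Indeed, $\mathrm{VC}(B_1^n,t)\le2/t$, while the unit vectors have mutual $\psi_\beta$ distances at least $(\log en)^{-1/\beta}$. For $t=c(\log en)^{-1/\beta}$ the entropy is therefore at least $\log n$, which is of larger order than $t^{-1}\log(2/t)$.

We finish by showing that (5) is sharp.

**Proposition 1.** *Let $0<t\le s\le1/24$, and let $v\ge48s/t$ be an integer.*

*(i) For every $n\ge v$ there is a convex $K\subset B_\infty^n$ with $\mathrm{VC}(K,t)\le v$ and*
$$\log N(K,B_\infty^n,s)\ge cv\big(\log(2/s)+(t/s)\log(e+n/v)\big).$$

*(ii) For every $1\le p<\infty$ there are $n$ and a convex $K\subset B_\infty^n$ with $\mathrm{VC}(K,t)\le v$ and*
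$$\log N(K,n^{1/p}B_p^n,s)\ge cv\big(\log(2/s)+pt/s\big).$$

**Proof.** It suffices to attain each term separately. Since $v^{1/p}B_p^v\subset vB_1^v$, comparing volumes gives
$$N(B_\infty^v,v^{1/p}B_p^v,s)\ge(es)^{-v}\qquad(1\le p\le\infty).$$
This accounts for the first term. In (i), append $n-v$ zero coordinates to the cube.

For the second term, put $k=\lfloor vt/(48s)\rfloor\ge1$ and $K=24s\,(B_\infty^n\cap kB_1^n)$. A $d$-dimensional coordinate cube of side $t$ has a vertex of $\ell_1$ norm at least $dt/2$. Hence $\mathrm{VC}(K,t)\le48sk/t\le v$.

The points $24s\mathbf 1_\sigma$ with $|\sigma|=k$ belong to $K$ and are $24s$ apart in the sup-norm. There are at least $(n/k)^k\ge(48n/v)^k$ of them, which proves (i).

For (ii), let $q=\lceil e^p\rceil\ge3$ and $n=kq$. A maximal subset of $[q]^k$ with mutual Hamming distances larger than $k/4$ has size at least
$$\frac{q^k}{2^{0.82k}q^{k/4}}\ge q^{k/5}\ge e^{pk/5}.$$
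Each of its words selects one coordinate from each of $k$ blocks of length $q$, and so determines a point $24s\mathbf 1_\sigma\in K$. The mutual $L_p$ distances of these points are at least $24s(2q)^{-1/p}\ge6s/e>2s$. The entropy is therefore at least $pk/5\ge cvpt/s$. $\square$

Convexity cannot be omitted from Theorem 1. For an integer $1\le v\le n$, the indicators of the sets of size at most $v$ have combinatorial dimension $v$ at every scale $t\le1$. Their sup-norm entropy at any $s<1/2$ is at least $v\log(n/v)$, however small $t/s$ is. Together with the cube, this example also shows that the sup-norm bound of Theorem 2 has the correct order.
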